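# Explanations Robust to Forgetting Must Remember: The Memory Cost of Removal-Robust Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation is *removal-robust* if it stays valid when any $k$ of the $n$ training records are deleted and the model is retrained. Krishna, Ma and Lakkaraju introduced such explanations to reconcile the right to explanation with the right to be forgotten, and their method computes them from one stored vector per training record. In this work, we ask whether an explanation service can be robust to forgetting without itself remembering the data. For regularized logistic regression in high dimension $d$, we determine the trade-off between what the service remembers and the extra cost it imposes on applicants. On data drawn from two spherical clusters there is a sharp threshold. Any extra cost above it can be offered from the model alone. Offering a fraction $\varepsilon<1$ of it takes $(1+o(1))\,nd\log_2(1/\varepsilon)$ bits about the training set, so each halving costs one bit per entry of the data matrix. For arbitrary datasets we determine the trade-off up to constant factors, and we show that every cheap valid explanation map nearly determines the training set.

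## 1 Introduction

Data protection law gives individuals two claims on an organization that decides their cases with a learned model. Under the *right to explanation*, a rejected applicant may ask what would change the decision. This is commonly answered by a counterfactual explanation (CFE), a nearby point that the model accepts (Wachter et al., 2018). Under the *right to be forgotten*, a person may have their training record erased. Erasure changes the model and can invalidate explanations already issued (Pawelczyk et al., 2022).

Krishna et al. (2023) addressed this conflict with explanations that survive any $k$ deletions, at an extra cost of $O(k/n)$. Their method, ROCERF, keeps the influence vector of every training record and, for each applicant, guards against the $k$ most harmful ones. The service that accommodates the right to be forgotten therefore holds a transformed copy of the training set. A simpler service could guard against a ball of models around the current one, in the manner of ROAR (Upadhyay et al., 2021). It would store nothing but the model and a radius, but its explanations can be much more expensive.

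It is natural to hope for a compromise, in which a small aggregate summary recovers part of the saving. The slack seems ample. On typical data, the ball must be about $\sqrt k$ times larger than the influence of any one record, so halving its cost should not require knowing any record accurately.

In this work, we show that no such compromise exists. We call the average extra cost per rejected applicant, in units of $1/n$, the *premium*. On two-cluster data, the ball achieves a premium of essentially $p_0$, an explicit multiple of $\sqrt k$, while exact removal-robust explanations have premium $o(p_0)$. We prove that premium $\varepsilon p_0$, for fixed $\varepsilon<1$, requires

$$(1+o(1))\,nd\log_2(1/\varepsilon)$$

bits, and that this many suffice. The information is present in the answers themselves, however they are implemented. It also concerns individuals: given any $\omega(k)$ other records, the answers carry at least $(1-o(1))\,d\log_2(1/\varepsilon)$ bits about a target record.

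The phenomenon does not depend on that distribution. On any dataset with a nontrivial linear signal, a valid map with premium $o(\sqrt k)$ determines the records to vanishing average error, up to $o(d)$ further bits per record. Over all such datasets, the memory needed for premium $p$ is $\Theta(nd\log(1+k/p^2))$. This holds until $p$ reaches order $k$, where the model alone becomes sufficient.

## 2 Related Work

Robust recourse has been studied for norm-bounded model changes (Upadhyay et al., 2021), for ellipsoids of near-optimal models (Turbal et al., 2026), and for data deletion (Pawelczyk et al., 2022; Krishna et al., 2023). These works analyze validity and cost. To our knowledge, none asks how much must be known about the data to achieve a given cost.

Particular explanation methods are known to leak. Influence-based explanations expose training points (Shokri et al., 2021), recourse distances support membership inference (Pawelczyk et al., 2023), and counterfactual queries reveal linear models (Otto et al., 2026). Our bounds apply to every method with a given guarantee, and the information involved far exceeds the size of the model.

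Accurate learning can require memorization (Brown et al., 2021), and so can unlearning (Cherapanamjeri et al., 2025). The closest result is that of Radić et al. (2026), who bound the information needed to reproduce the retrained model on each deletion request. Their argument counts the entropy of those retrained models. It does not apply here, because an explanation service receives no deletion request and outputs no model. It gives only a one-sided guarantee against all retrained models at once. In geometric sketching, Alon and Klartag (2017) determined the number of bits needed for pairwise inner products. Esfandiari et al. (2024) proved an $\Omega(n)$ bound for coresets that beat a square-root distortion, which is analogous to our case $k=1$. We treat sums of $k$ vectors, constrain only the average cost, and obtain the exact leading constant.

Several of our tools are borrowed. The linearization is the infinitesimal jackknife (Giordano et al., 2019), as in ROCERF. Decoding subset sums with a Hadamard matrix is due to Dwork and Yekhanin (2008). Our greedy encoder adapts the weak regularity argument of Frieze and Kannan (1999), and our membership test is a correlation test in the spirit of Dwork et al. (2015).

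## 3 Our Framework

In this section, we define the premium and the memory of an explanation service. We then describe the compressed explanations used in all our upper bounds.

### 3.1 Problem Definition

Write $|\cdot|$ for the Euclidean norm, $B$ and $S$ for the unit ball and sphere of $\mathbb R^d$, and $\log$ for $\log_2$. A training example has features $x_i\in B$ and label $y_i\in\{-1,1\}$. The learner sees it only through the *record* $z_i=y_ix_i$, so a dataset is $D=(z_1,\dots,z_n)\in B^n$. The loss is

$$l_i(\theta)=\ln(1+e^{-\theta\cdot z_i})+\tfrac\lambda2|\theta|^2 .$$

For $T\subseteq[n]$, let $\theta_T$ minimize the average loss over $i\notin T$, and put $\theta=\theta_\emptyset$. The model $\theta_T$ accepts $x$ when $\theta_T\cdot x\ge0$. Write $u_T=\theta_T/|\theta_T|$ and $u=u_\emptyset$. Applicants $x$ are uniform on $S$.

**Definition 3.1 (Valid Explanation Map).** An *explanation map* is a measurable $\Phi:S\to\mathbb R^d$. It is *valid on $D$* if $\theta_T\cdot\Phi(x)\ge0$ for all $x\in S$ and all $|T|\le k$.

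The $k$-removal-robust CFE ($k$RR-CFE) of Krishna et al. (2023) is the valid map that minimizes $|\Phi(x)-x|$ at every $x$. They consider exactly $k$ deletions. We allow at most $k$, since requests arrive one at a time.

An ordinary CFE costs $(-u\cdot x)_+$. Its mean, $c_0=\Theta(d^{-1/2})$, is the same for all unit vectors $u$.

**Definition 3.2 (Premium and Memory).** The *premium* of $\Phi$ is

$$p(\Phi)=2n\,\big(\mathbb E_x|\Phi(x)-x|-c_0\big).$$

An *explainer with $b$ bits* is a fixed family of at most $2^b$ explanation maps, together with a possibly randomized rule that selects one of them given $D$.

The factor $2$ reflects that half of the applicants are rejected. The $b$ bits include whatever is stored about the model.

**Assumption 3.3.** The numbers $\lambda>0$ and $\kappa\in(0,1/2]$ are fixed, $d$ is sufficiently large, $n\ge d^2$, and $1\le k\le d/\ln n$.

This assumption holds throughout. We call $D$ *informative* if $|\frac1n\sum_iz_i|\ge\kappa$, which keeps the model away from zero. Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on the fixed parameters. We put

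$$\alpha=\sqrt{(\ln n)/d},\qquad\text{so that}\qquad k^2/n\le k\alpha\le\sqrt k .$$

### 3.2 Compressing the $k$RR-CFE

**Approximating the Classifier.** Let $g_i=\nabla l_i(\theta)$ and $H=\frac1n\sum_i\nabla^2l_i(\theta)$, and let $P$ be the projection onto $u^\perp$. The influence of record $i$ on the decision boundary is

$$v_i=-PH^{-1}g_i/|\theta| .$$

On informative datasets, Lemma A.1 gives $|v_i|\le V$ for a constant $V$, and

$$n(u-u_T)=\sum_{i\in T}v_i+O(k^2/n)\qquad(|T|\le k).\tag{1}$$

**Explaining from a Summary.** A *summary with tolerance $\rho$* consists of a unit vector $\bar u$ with $|\bar u-u|\le n^{-2}$ and vectors $\hat v_1,\dots,\hat v_n$ such that

$$\Big|n(\bar u-u_T)-\sum_{i\in T}\hat v_i\Big|\le\rho\qquad(|T|\le k).\tag{2}$$

Storing $\bar u$ takes $O(d\log n)$ bits. With $\beta=C_0k^2/n^2$ for a suitable constant $C_0$, define

$$h(x)=\max_{|T|\le k}\sum_{i\in T}\hat v_i\cdot x,\qquad
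\Phi(x)=x+(1+2\beta)\Big(\frac{\rho+h(x)}n-\bar u\cdot x\Big)_+\bar u .\tag{3}$$

This is ROCERF's top-$k$ constraint, evaluated on compressed vectors. For $\rho=O(k)$, Lemma A.3 shows that $\Phi$ is valid and that

$$p(\Phi)\le\rho+2\,\mathbb Eh+O(k\alpha).\tag{4}$$

### 3.3 Practical Considerations

**Two Special Cases.** Taking $\hat v_i=v_i$ gives premium $O(k\alpha)$, so the $k$RR-CFE also has premium $O(k\alpha)$. Taking $\hat v_i=0$ guards against a ball of radius $\rho/n$. We call this the *ball explainer*. With $\rho=Ck$ it is valid on every informative dataset.

**Computation Costs.** Given the vectors $\hat v_i$, evaluating (3) takes $O(nd)$ time. Our encoders and our reconstruction procedure are information-theoretic, and we do not claim that they run in polynomial time.

## 4 Theoretical Analysis of Memory and Cost

We first treat arbitrary datasets, up to constant factors. We then obtain exact constants for two-cluster data.

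### 4.1 Analysis on Arbitrary Datasets

The first theorem says that a cheap valid map is nearly a description of the training set. Its proof is in Appendix B.

**Theorem 4.1 (Reconstruction from Explanations).** *Let $p(\Phi)\le p\le d$ and $\eta\ge d^{-1/2}$. There is a list $\mathcal L\subset(\mathbb R^d)^n$, depending only on $\Phi$ and $\eta$, with*

$$\frac1n\log|\mathcal L|\le C\Big(\frac{d\,p^2}{k\,\eta^2}+\log n\Big),$$

*such that for every informative $D$ on which $\Phi$ is valid, some $\hat z\in\mathcal L$ satisfies $\frac1n\sum_i|z_i-\hat z_i|^2\le C\eta^2$.*

*Proof Sketch.* Every retrained model accepts all outputs of $\Phi$. A small premium forces the set of models with this property to have small mean width, and hence a small net. Naming a net point specifies a sum of at most $k$ influence vectors to within $O(\eta\sqrt k)$. A Hadamard transform turns about $k$ such sums into about $k$ individual vectors and divides the error by about $\sqrt k$. ∎

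Describing an arbitrary record to accuracy $\eta$ takes about $d\log(1/\eta)$ bits. Given the $k$RR-CFE map, $O(k\eta^{-2}\log n)$ bits per record suffice, with no dependence on the dimension.

Let $b^*(p)$ be the least number of bits of an explainer whose output, on every informative dataset, is valid and has premium at most $p$. The next theorem is proved in Appendix C.

**Theorem 4.2 (Memory and Cost in the Worst Case).** *If $n\ge kd^2$, then*

$$b^*(p)=\Theta\Big(nd\log\Big(1+\frac k{p^2}\Big)\Big)\qquad\text{for }Ck\alpha\le p\le ck,$$

*and $b^*(p)=O(d\log n)$ for $p\ge Ck$.*

*Proof Sketch.* For $p\ll\sqrt k$, we compare the volume covered by the lists of Theorem 4.1 with the volume of all datasets. For larger $p$, we repeat each record about $p^2/k$ times and reduce to that case. For the upper bound, we round the influence vectors and greedily repair every set of at most $k$ records whose errors add up. ∎

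Up to constants, this covers the whole range between the two special cases of Section 3.3. An extra cost of order $k/n$, which is the guarantee proved by Krishna et al. (2023), needs no data beyond the model. Improving on it by a large constant factor needs memory linear in $n$.

### 4.2 Analysis on Two-Cluster Data

Fix $r>0$ and a length $|\mu|>0$ with $|\mu|+r\le1$. Let the features be $x_i=y_i(\mu+\xi_i)$, where the $\xi_i$ are independent and uniform in $rB$. Thus $z_i=\mu+\xi_i$. We let $d\to\infty$ with $n\ge d^2$ and $k\ln n=o(d)$, so that $k\alpha=o(\sqrt k)$. Define

$$p_0=\frac r{|\mu|}\sqrt k .$$

An explainer *achieves premium $p$* if, with probability $1-o(1)$, its output is valid on $D$ and has premium at most $p$. It may know the distribution. The following results are proved in Appendix D, where $I$ denotes mutual information in bits.

**Theorem 4.3 (Exact Trade-off between Memory and Cost).** *Fix $\varepsilon>0$.*

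1. *If $\varepsilon>1$, the ball explainer achieves premium $\varepsilon p_0$ with $O(d\log n)$ bits.*
2. *If $\varepsilon<1$, the output $\Phi$ of every explainer achieving premium $\varepsilon p_0$ satisfies*
$$I(D;\Phi)\ge(1-o(1))\,nd\log(1/\varepsilon).$$
3. *If $\varepsilon<1$, some explainer achieves premium $\varepsilon p_0$ with $(1+o(1))\,nd\log(1/\varepsilon)$ bits.*

*Proof Sketch.* Up to translation, $\Phi$ determines a convex body that contains all sums of $k$ noise vectors and has the mean width of a ball of radius about $\varepsilon r\sqrt k$. Urysohn's inequality bounds its volume. The Brascamp–Lieb inequality then shows that a fresh dataset satisfies all $\binom nk$ constraints with probability at most $(\varepsilon+o(1))^{nd}$. Conversely, if each record is quantized to accuracy $\varepsilon r$ after a random rotation, any $k$ errors add like orthogonal vectors. ∎

The rate in Theorem 4.3 is the one needed simply to store every record with relative error $\varepsilon$. In particular, a Hessian or any other summary of $O(d^2\log n)$ bits cannot improve on the ball explainer by even one percent.

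The remembered information can be attributed to individuals. Call an explainer *symmetric* if the law of its output does not depend on the order of the records.

**Theorem 4.4 (Information about One Individual).** *Let $s/k\to\infty$ and $s=o(n)$. Among symmetric explainers achieving premium $\varepsilon p_0$, the least possible value of $I(z_s;\Phi\mid z_1,\dots,z_{s-1})$ is $(1+o(1))\,d\log(1/\varepsilon)$ for fixed $\varepsilon<1$, and $o(1)$ for fixed $\varepsilon>1$.*

Some of the information is also easy to extract.

**Proposition 4.5 (Membership from One Query).** *Suppose an explainer achieves premium $\varepsilon p_0$ with $\varepsilon<1$. A tester knows the distribution and $u$, and holds $k$ records that are either $z_1,\dots,z_k$ or fresh samples. With one query to $\Phi$, it can recognize the first case with probability $1-o(1)$, at a false positive rate of at most $\varepsilon+o(1)$.*

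*Remark 4.6.* Our lower bounds use validity for every applicant, which is the guarantee of Krishna et al. (2023). This is essential. All but a $1/n$ fraction of applicants satisfy $\max_iv_i\cdot x\le2V\alpha$, and the ball explainer with $\rho=O(k\alpha)$ is valid for them. The exceptions are not hard to find, however: the proof of Proposition 4.5 builds one from $k$ training records.

## 5 Conclusions

In this work, we determined how much an explanation service must remember in order to be robust to forgetting. On two-cluster data, guarding against a ball of models is asymptotically optimal among all services that store $o(nd)$ bits, and each halving of the premium costs one further bit per entry of the data matrix. A cheaper service must therefore be treated as a store of personal data, to which deletion requests also apply. Our analysis concerns logistic regression, Euclidean costs, uniformly distributed applicants and $k\ln n\le d$. Nonlinear models and larger deletion budgets remain open.

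## A Preliminaries

### A.1 Useful Facts

For a nonempty compact $K\subset\mathbb R^d$, let $W(K)=\mathbb E_x\max_{w\in K}w\cdot x$. This is half the mean width. It is additive under Minkowski sums and is unchanged by translations, reflections and convex hulls. Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$, so that $\omega_j^{1/j}=\Theta(j^{-1/2})$. For (F1) and (F2), see Artstein-Avidan et al. (2015).

**(F1) Sudakov.** $K$ contains an $\epsilon$-net $Q$ with $\log|Q|\le Cd\,W(K)^2/\epsilon^2$.

**(F2) Urysohn.** If $K$ is convex, then $\operatorname{vol}K\le\omega_dW(K)^d$.

**(F3) Geometric Brascamp–Lieb** (Ball, 1989; Barthe, 1998). Let $P_j$ be the orthogonal projections onto subspaces $E_j$ of a Euclidean space, with $\sum_jc_jP_j=\mathrm{Id}$ and $c_j>0$. For compact $K_j\subset E_j$,

$$\operatorname{vol}\{\zeta:P_j\zeta\in K_j\text{ for all }j\}\le\prod_j\operatorname{vol}_{E_j}(K_j)^{c_j}.$$

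**(F4) Coverings.** Every subset of $RB$ contains a $1$-net of size at most $(1+2R)^d$. For $R>1$ and $d\ge9$, the ball $RB$ is covered by at most $Cd^{5/2}R^d$ unit balls (Rogers, 1963).

**(F5) Subgaussian vectors.** A rotation-invariant $Y$ with $|Y|\le\sigma$ satisfies $\mathbb Ee^{w\cdot Y}\le e^{\sigma^2|w|^2/(2d)}$ for all $w$. Any $Y$ satisfying this inequality has $|Y|^2\le\sigma^2(1+2\sqrt{t/d}+2t/d)$ with probability at least $1-e^{-t}$ (Hsu et al., 2012).

Applying the first part of (F5) to $x$, we see that vectors $w_1,\dots,w_n$ of norm $O(1)$ satisfy

$$\mathbb E_x\max_{|T|\le k}\sum_{i\in T}w_i\cdot x\le k\,\mathbb E_x\max_i(w_i\cdot x)_+=O(k\alpha).\tag{5}$$

For logistic regression, put $a_i=1/(1+e^{\theta\cdot z_i})$. Then

$$g_i=\lambda\theta-a_iz_i,\qquad\lambda\theta=\frac1n\sum_ia_iz_i,\qquad H=\lambda\,\mathrm{Id}+\frac1n\sum_ia_i(1-a_i)z_iz_i^\top .\tag{6}$$

Hence $|\theta|\le1/\lambda$, $a_i\ge c$, $|g_i|\le2$, and the eigenvalues of $H$ lie in $[\lambda,\lambda+\frac14]$. The gradient of the average loss is $(\lambda+\frac14)$-Lipschitz and equals $-\frac1{2n}\sum_iz_i$ at the origin. So $|\theta|\ge\kappa/(2\lambda+\frac12)$ on informative datasets.

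### A.2 Lemmas

**Lemma A.1.** *If $D$ is informative, then $|v_i|\le V=O(1)$ and (1) holds.*

*Proof.* The first claim follows from the bounds above. The function $F=\frac1n\sum_{i\notin T}l_i$ is $\lambda/2$-strongly convex and is minimized at $\theta_T$. Also $\nabla F(\theta)=-\frac1n\sum_{i\in T}g_i$. Thus $|\theta_T-\theta|\le4k/(\lambda n)$.

The third derivative of $F$ is bounded, and $\|\nabla^2F(\theta)-H\|=O(k/n)$. Expanding $\nabla F(\theta_T)=0$ around $\theta$ gives

$$\theta_T-\theta=\frac1nH^{-1}\sum_{i\in T}g_i+O(k^2/n^2).$$

The map $w\mapsto w/|w|$ has derivative $P/|\theta|$ at $\theta$ and bounded second derivative on $|w|\ge|\theta|/2$. This yields (1). ∎

For an explanation map $\Phi$, define

$$\mathcal N(\Phi)=\{w\in S:\ w\cdot\Phi(x)\ge0\text{ for all }x\in S\}.$$

This compact set depends only on $\Phi$. If $\Phi$ is valid on an informative $D$, it contains $u_T$ for every $|T|\le k$.

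**Lemma A.2.** *If $\mathcal N=\mathcal N(\Phi)$ is nonempty and $p(\Phi)\le d$, then $W(\mathcal N)\le(1+O(d^{-1/2}))\,p(\Phi)/n$.*

*Proof.* Let $\bar c=\mathbb E|\Phi(x)-x|$ and $\Delta=p(\Phi)/n=2(\bar c-c_0)$. For $w\in\mathcal N$ we have $|\Phi(x)-x|\ge w\cdot(\Phi(x)-x)\ge-w\cdot x$. Since $x$ and $-x$ have the same law,

$$\bar c\ge\mathbb E\max_{w\in\mathcal N}(w\cdot x)_+=\mathbb E\max_{w\in\mathcal N}(-w\cdot x)_+ .\tag{7}$$

Take $w_0,w\in\mathcal N$ and put $a=w_0\cdot x$ and $b=w\cdot x$. By (7),

$$2\bar c\ge\mathbb E[\max(0,a,b)-\min(0,a,b)]=\tfrac12\mathbb E[|a|+|b|+|a-b|]=c_0(2+|w-w_0|).$$

So $|w-w_0|\le\Delta/c_0$, and $1-w\cdot w_0\le\tau:=\Delta^2/(2c_0^2)$.

Fix $w_0$ and write $x=tw_0+x'$ with $x'\perp w_0$. Put $f(x')=\max_{w\in\mathcal N}w\cdot x'$. Then $\max_{w\in\mathcal N}w\cdot x$ is within $\tau|t|$ of $t+f(x')$. The sign of $t$ is independent of $(|t|,x')$, and $\mathbb E|t|=2c_0$. Restricting the first expectation in (7) to $t>0$ gives $\bar c\ge(1-\tau)c_0+\frac12\mathbb Ef$, that is, $\mathbb Ef\le\Delta+2c_0\tau$. Therefore

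$$W(\mathcal N)\le\mathbb Ef+2c_0\tau\le\Delta(1+2\Delta/c_0).$$

Finally, $\Delta\le d/n\le1/d$ and $c_0=\Theta(d^{-1/2})$. ∎

**Lemma A.3.** *If $D$ is informative and (2) holds with $\rho=O(k)$, then the map (3) is valid and satisfies (4).*

*Proof.* By (1), $|u_T-\bar u|=O(k/n)$. So $u_T\cdot\bar u\ge1-\beta$ if $C_0$ is large enough. For large $d$ we have $\beta\le1/2$, and thus $(1+2\beta)(1-\beta)\ge1$. Put $t=(\rho+h(x))/n-\bar u\cdot x$. By (2), $u_T\cdot x\ge-t$. Hence $u_T\cdot\Phi(x)\ge-t+t_+\ge0$, which is validity.

By (1) and (2), $0\le h\le Ck$. The density of $\bar u\cdot x$ is $O(\sqrt d)$, so $\Pr(t>0)\le\frac12+O(k\sqrt d/n)$. Moreover,

$$t_+\le(-\bar u\cdot x)_++\frac{\rho\,\mathbf 1_{t>0}+h(x)}n .$$

The cost at $x$ is $(1+2\beta)t_+$. Taking expectations gives $p(\Phi)\le\rho+2\mathbb Eh+O(k^2\sqrt d/n)$. Since $k\sqrt d/n\le d^{-1/2}\le\alpha$, this is (4). ∎

## B Proof of Theorem 4.1

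We may assume that $\mathcal N(\Phi)$ is nonempty. By Lemma A.2 and (F1), it has an $(\eta\sqrt k/n)$-net $Q$ with $\log|Q|\le Cdp^2/(k\eta^2)$. We describe any informative $D$ on which $\Phi$ is valid by at most $4n$ points of $Q$ and $O(n\log n)$ further bits. The list consists of the decodings of all such descriptions.

**Recovering the Influence Vectors.** Let $s$ be the power of two with $k/2<s\le k$. Cover $[n]$ by $\lceil n/s\rceil$ fixed blocks of size $s$, the last of which may overlap its predecessor. In a block $J$, each row of an $s\times s$ Hadamard matrix splits $J$ into sets $T^+$ and $T^-$ of size at most $k$, one of which may be empty. By (1),

$$\sum_{i\in T^+}v_i-\sum_{i\in T^-}v_i=n(u_{T^-}-u_{T^+})+O(k^2/n).$$

Record the points of $Q$ nearest to $u_{T^+}$ and $u_{T^-}$. There are at most $2n$ rows in total. Since $k^{3/2}/n\le d^{-1/2}\le\eta$, each signed sum is now known to within $O(\eta\sqrt k)$.

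The inverse of the Hadamard matrix is $s^{-1/2}$ times an orthogonal matrix. Applying it gives estimates with $\sum_{i\in J}|v_i-\hat v_i|^2=O(\eta^2k)=O(\eta^2s)$. Summing over blocks, we get $\sum_i|v_i-\hat v_i|^2=O(\eta^2n)$. Projecting the estimates onto $VB$ does not increase the error.

**Recovering the Records.** Put $b_i=u\cdot H^{-1}g_i$, so that $H^{-1}g_i=b_iu-|\theta|v_i$. By (6),

$$z_i=\big(\lambda\theta+|\theta|Hv_i-b_iHu\big)/a_i .$$

All quantities on the right are bounded, and $a_i,|\theta|\ge c$. Record $\theta$, $H$ and all $a_i,b_i$ entrywise to precision $n^{-2}$. This takes $O((d^2+n)\log n)=O(n\log n)$ bits. Substituting the recorded values and $\hat v_i$ gives $\hat z_i$ with $|z_i-\hat z_i|\le C|v_i-\hat v_i|+C/n$. The theorem follows. ∎

## C Proof of Theorem 4.2

### C.1 Lower Bound

Let $Z$ be a ball of radius $1/4$ whose centre has norm $3/4$. Every dataset in $Z^n$ is informative.

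**Lemma C.1.** *There is a constant $C_1\ge1$ with the following property, under Assumption 3.3 alone. Suppose that $d^{-1/2}\le p/\sqrt k\le1$, and that a family of $2^b$ maps of premium at most $p$ contains a valid map for every $D\in Z^n$. Then $b\ge nd\log(\sqrt k/(C_1p))$.*

*Proof.* Apply Theorem 4.1 to each map with $\eta=p/\sqrt k$. Since $\log n=O(d)$, this covers $Z^n$ by $2^{b+Cnd}$ Euclidean balls of radius $C\eta\sqrt n$ in $\mathbb R^{nd}$. Each has volume $\omega_{nd}(C\eta\sqrt n)^{nd}\le(C'\eta)^{nd}\omega_d^n$. The volume of $Z^n$ is $4^{-nd}\omega_d^n$, and the claim follows. ∎

Now let $k\alpha\le p\le k/(6C_1)$. Then $p/\sqrt k\ge d^{-1/2}$. If $p\le\sqrt k/(2C_1)$, Lemma C.1 already gives $b^*(p)\ge c\,nd\log(1+k/p^2)$.

Otherwise, put

$$m=\lceil12C_1^2p^2/k\rceil,\qquad n'=\lfloor n/m\rfloor,\qquad k'=\lfloor k/m\rfloor-1,\qquad p'=p/m .$$

Since $12C_1^2p^2/k>3$, we have $m\le16C_1^2p^2/k\le k/2$. It follows that $k/(3m)\le k'\le k/m$ and $n'\ge n/(2m)\ge d^2$. So $(n',k')$ satisfies Assumption 3.3, and

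$$\frac1{4C_1}\le\frac p{\sqrt{km}}\le\frac{p'}{\sqrt{k'}}\le\frac{\sqrt3\,p}{\sqrt{km}}\le\frac1{2C_1}.$$

Given $D'\in Z^{n'}$, form $D\in Z^n$ by repeating each record $m$ times and adding fewer than $m$ padding records. Deleting the padding and all copies of at most $k'$ records removes at most $k$ records from $D$. It leaves the same average loss as the corresponding deletion from $D'$.

Thus a map valid on $D$ for $k$ deletions is valid on $D'$ for $k'$ deletions. If its premium is at most $p$, then its premium normalized by $n'$ is at most $p'$. Lemma C.1 gives

$$b^*(p)\ge n'd\ge c\,ndk/p^2\ge c'\,nd\log(1+k/p^2).$$

### C.2 Upper Bound

For $p\ge Ck$, use the ball explainer. For $Ck\alpha\le p\le ck$, put $q=p/4$ and $\sigma=\min(V,q/\sqrt k)$. We build the vectors $\hat v_i$ in two stages, writing $e_i=v_i-\hat v_i$ for the current errors.

**Rounding.** If $\sigma=V$, set $\hat v_i=0$. Otherwise round each $v_i$ to a fixed $\sigma$-net of $VB$, using $d\log(1+2V/\sigma)$ bits per record. In both cases $\sum_i|e_i|^2\le n\sigma^2$, and the cost is $O(nd\log(1+k/q^2))$ bits.

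**Repairing.** Fix a $\frac12$-net of $S$ with at most $5^d$ points. While some $|T|\le k$ has $|\sum_{i\in T}e_i|>q$, choose a net point $w$ with $w\cdot\sum_{i\in T}e_i\ge7q/8$. Record $(T,w)$, and add $\frac q{2k}w$ to $\hat v_i$ for each $i\in T$. This decreases $\sum_i|e_i|^2$ by at least

$$\frac{7q^2}{8k}-\frac{q^2}{4k}\ge\frac{q^2}{2k}.$$

So there are at most $2n\sigma^2k/q^2=2n\min(V^2k/q^2,1)$ steps. Each takes $O(d+k\log n)=O(d)$ bits, for a total of $O(nd\log(1+k/q^2))$. This bound also absorbs the $O(d\log n)$ bits for $\bar u$.

At termination, (2) holds with $\rho=q+Ck^2/n$. By (5), $\mathbb Eh\le q+O(k\alpha)$. Lemma A.3 gives a valid map with premium at most $3q+O(k\alpha)\le p$. ∎

## D Proofs for Two-Cluster Data

Throughout this appendix, $\kappa=|\mu|/2$.

### D.1 Lemmas

**Lemma D.1.** *With probability $1-o(1)$, $D$ is informative and $v_i=\xi_i/|\mu|+O(\alpha)$ for all $i$. We call such a dataset typical. By (1), a typical dataset satisfies*

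$$n|\mu|(u-u_T)=\sum_{i\in T}\xi_i+O(k\alpha)\qquad(|T|\le k).\tag{8}$$

*Proof.* By (F5), $\max_i|\mu\cdot\xi_i|\le2\alpha$ except with probability $2/n$. The matrix $\Sigma=\frac1n\sum_i\xi_i\xi_i^\top$ satisfies $\|\mathbb E\Sigma\|\le1/d$ and $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le1/n$. So $\|\Sigma\|\le2\alpha^2$ except with probability $1/(n\alpha^4)\le1/\ln^2n$. Assume both bounds. By Cauchy–Schwarz,

$$\frac1n\sum_i|w\cdot\xi_i|\le2\alpha\qquad\text{for all }w\in S.\tag{9}$$

In particular $\frac1n\sum_iz_i=\mu+O(\alpha)$, so $D$ is informative.

Let $\bar a\ge c$ be the average of the $a_i$. By (6) and (9), $\lambda\theta=\bar a\mu+O(\alpha)$. Hence

$$\lambda|\theta|=\bar a|\mu|+O(\alpha),\qquad u=\mu/|\mu|+O(\alpha),\qquad u\cdot\xi_i=O(\alpha).$$

These imply $a_i=\bar a+O(\alpha)$ and $Pz_i=\xi_i+O(\alpha)$.

Put $H_0=H-\lambda\,\mathrm{Id}$. For unit vectors $w,w'$, (6) and (9) give $|w^\top PH_0w'|\le\frac1n\sum_i|w\cdot Pz_i|=O(\alpha)$. Therefore $PH^{-1}=(P-PH_0H^{-1})/\lambda=P/\lambda+O(\alpha)$ in operator norm. As $Pg_i=-a_iPz_i$, we obtain

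$$v_i=\frac{a_iPz_i}{\lambda|\theta|}+O(\alpha)=\frac{\xi_i}{|\mu|}+O(\alpha).\qquad∎$$

**Lemma D.2.** *Let $s>k$, let $K\subset\mathbb R^d$ be a convex body, and let $\xi_1,\dots,\xi_s$ be independent and uniform in $rB$. Then*

$$\Pr\Big(\sum_{i\in T}\xi_i\in K\text{ for all }T\subseteq[s],\ |T|=k\Big)\le\bigg(\frac{W(K)}{r\sqrt{k(1-k/s)}}\bigg)^{sd}.$$

*Proof.* Let $\mathbf 1_T\in\mathbb R^s$ be the indicator vector of $T$. Put $\gamma=s/\binom sk$ and $G=\gamma\sum_{|T|=k}\mathbf 1_T\mathbf 1_T^\top$. This matrix has diagonal entries $k$ and off-diagonal entries $k(k-1)/(s-1)$. Its eigenvalues are $k^2$ and $k(s-k)/(s-1)$, both at least $k(1-k/s)$.

The vectors $w_T=G^{-1/2}\mathbf 1_T$ satisfy $\gamma\sum_Tw_Tw_T^\top=\mathrm{Id}$. They have equal norms by symmetry, and taking traces shows that they are unit vectors.

View $\xi$ as an $s\times d$ matrix and substitute $\zeta=G^{1/2}\xi$. The constraints become $\zeta^\top w_T\in K$. Apply (F3) to the subspaces $w_T\otimes\mathbb R^d$ with weights $\gamma$, which sum to $s$. The admissible $\zeta$ have volume at most $(\operatorname{vol}K)^s$, so the admissible $\xi$ have volume at most $(\det G)^{-d/2}(\operatorname{vol}K)^s$. Multiply by the density bound $(\omega_dr^d)^{-s}$ and apply (F2). ∎

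**Lemma D.3.** *If an explainer achieves premium $\varepsilon p_0$ with $\varepsilon<1$, and $s\le n$ satisfies $s/k\to\infty$, then*

$$I(z_1,\dots,z_s;\Phi)\ge(1-o(1))\,sd\log(1/\varepsilon).$$

*Proof.* Fix $\delta>0$ with $\varepsilon+3\delta<1$, and recall that $|\mu|p_0=r\sqrt k$. Consider a map $\Phi$ with $p(\Phi)\le\varepsilon p_0$ and $\mathcal N=\mathcal N(\Phi)\ne\emptyset$. By Lemma A.2 and (F1), $\mathcal N$ has a $(\delta p_0/n)$-net $Q$ with $\log|Q|\le Cd/\delta^2$. For $w\in Q$, define

$$K_w=n|\mu|\,(w-\operatorname{conv}\mathcal N)+2\delta r\sqrt k\,B .$$

By Lemma A.2, $W(K_w)\le(\varepsilon+3\delta)r\sqrt k$ for large $d$.

Let $A(\Phi)$ be the set of tuples $(\xi_1,\dots,\xi_s)$ for which a single $K_w$ contains the sums over all $k$-element subsets of $[s]$. For all other maps, let $A(\Phi)=\emptyset$. By Lemma D.2 and a union bound, a tuple drawn independently of $\Phi$ lies in $A(\Phi)$ with probability at most

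$$\pi=2^{Cd/\delta^2}\bigg(\frac{\varepsilon+3\delta}{\sqrt{1-k/s}}\bigg)^{sd}.$$

Now suppose that $D$ is typical and that the output $\Phi$ is valid with premium at most $\varepsilon p_0$. Then $u$ and all $u_T$ lie in $\mathcal N$. Choose $w\in Q$ within $\delta p_0/n$ of $u$. By (8) and $k\alpha=o(\sqrt k)$, every sum of $k$ noise vectors lies in $K_w$. So the true tuple lies in $A(\Phi)$ with probability $1-o(1)$.

Apply the data processing inequality to the indicator of this event, under the joint law and under the product of the marginals. It gives

$$I(z_1,\dots,z_s;\Phi)\ge(1-o(1))\log\frac1\pi-1=(1-o(1))\,sd\log\frac1{\varepsilon+3\delta}.$$

Since $\delta$ can be arbitrarily small, the lemma follows. ∎

### D.2 Proof of Theorem 4.3

Part 2 is Lemma D.3 with $s=n$.

For part 3, fix $0<\varepsilon'<\varepsilon''<\varepsilon$ and put $\sigma=\varepsilon'r$. By (F4), some codebook of $2^{d\log(1/\varepsilon')+O(\log d)}$ points comes within $\sigma$ of every point of $rB$. Let $R_1,\dots,R_n$ be independent uniformly random orthogonal matrices. Store the codeword $w_i$ nearest to $R_i\xi_i$, and set

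$$\hat v_i=R_i^\top w_i/|\mu|,\qquad e_i=R_i^\top(R_i\xi_i-w_i)=\xi_i-|\mu|\hat v_i .$$

The vector $R_i\xi_i$ is independent of $R_i$. So the $e_i$ are independent and rotation-invariant, with $|e_i|\le\sigma$. For $|T|\le k$, the sum $\sum_{i\in T}e_i$ therefore satisfies the moment bound of (F5) with $\sigma\sqrt k$ in place of $\sigma$.

Apply (F5) with $t=(k+1)\ln n=o(d)$ and take a union bound over the at most $(n+1)^k$ sets $T$. With probability $1-o(1)$,

$$\max_{|T|\le k}\Big|\sum_{i\in T}e_i\Big|\le(1+o(1))\,\sigma\sqrt k .$$

By averaging, we can fix the matrices $R_i$ so that this holds with probability $1-o(1)$ over $D$. Together with (8), it gives (2) with $\rho=\varepsilon''p_0$. By Lemma A.3 and (5), the map (3) is then valid and has premium at most $\varepsilon''p_0+O(k\alpha)\le\varepsilon p_0$.

If (2) fails or $D$ is not informative, the explainer outputs $\Phi\equiv0$, which is always valid. The memory used is $(1+o(1))\,nd\log(1/\varepsilon')$ bits. Letting $\varepsilon'\to\varepsilon$ sufficiently slowly proves part 3.

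For part 1, use the same argument with $\hat v_i=0$, $e_i=\xi_i$, $\sigma=r$ and $1<\varepsilon''<\varepsilon$. Only $\bar u$ is stored. ∎

### D.3 Proof of Theorem 4.4

Let $I_t=I(z_t;\Phi\mid z_1,\dots,z_{t-1})$. By independence of the records and symmetry of the explainer,

$$I_{t+1}=I(z_{t+1};\Phi,z_1,\dots,z_t)\ge I(z_{t+1};\Phi,z_2,\dots,z_t)=I_t .$$

For an explainer with $b$ bits, the chain rule now gives

$$\frac1sI(z_1,\dots,z_s;\Phi)\le I_s\le\frac b{n-s+1}.$$

Lemma D.3 supplies the lower bound. For the upper bounds, make the explainers of Theorem 4.3 symmetric by shuffling the records first. This does not change their probability of success. Then $I_s\le(1+o(1))\,d\log(1/\varepsilon)$ when $\varepsilon<1$, and $I_s=O((d\log n)/n)=o(1)$ when $\varepsilon>1$. ∎

### D.4 Proof of Proposition 4.5

Let $Y$ be the sum of the noise vectors of the tester's records. The tester queries $x=Y/|Y|$ if $u\cdot Y\le0$, and otherwise the mirror image of this point in $u^\perp$. It computes

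$$X=n\big(|\Phi(x)-x|-(-u\cdot x)_+\big)$$

and reports membership if $X\ge(1-\delta)p_0$, where $\delta\in(0,1)$ is fixed for now. Up to an event of probability $o(1)$, $D$ is typical and $\Phi$ is valid with premium at most $\varepsilon p_0$.

Suppose that the records are $z_1,\dots,z_k$, and let $T=[k]$. Validity gives $|\Phi(x)-x|\ge-u_T\cdot x$. By (8),

$$X\ge n(u-u_T)\cdot x\ge\frac{|Y|-2|u\cdot Y|}{|\mu|}-O(k\alpha).$$

Since $u\cdot v_i=0$, Lemma D.1 gives $u\cdot Y=O(k\alpha)$. Also $|Y|^2$ has mean $kr^2d/(d+2)$ and variance $O(k^2/d)$. Hence $X\ge(1-\delta)p_0$ with probability $1-o(1)$.

Suppose instead that the records are fresh. Given $(D,\Phi)$, the query is uniform on the rejected hemisphere. The expression defining $X$ is nonnegative on all of $S$ by validity, and its average over $S$ is $p(\Phi)/2$. Its average over the hemisphere is therefore at most $\varepsilon p_0$. By Markov's inequality, the false positive rate is at most $\varepsilon/(1-\delta)+o(1)$. Letting $\delta\to0$ sufficiently slowly completes the proof. ∎
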